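# Labeled Graph Clustering via Projected Gradient Descent from Any Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Calvez (2018) showed that projected gradient descent on a membership matrix recovers the clusters of a labeled stochastic block model, provided that it starts close to them. Their method needs the number $r$ of clusters, and their initializer needs a signal $\sqrt{\kappa r}$ times stronger than the semidefinite program does, where $\kappa$ is the ratio of the extreme cluster sizes. We replace this local theorem by a global one. After shifting the weight matrix and relaxing the row constraint, we prove that every second-order stationary point consists of exact clusters. The result holds under a weaker condition than their local theorem, for arbitrary cluster sizes and any number of columns. In dense graphs it allows order $\sqrt n$ clusters. Projected gradient steps, combined with steps along directions of positive curvature, reach the exact solution from every starting point in polynomial time. We also improve the local rate, and attain the sharp recovery threshold for up to order $\log n$ equal clusters.

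## 1 Introduction

Labeled graph clustering asks for a hidden partition of $n$ nodes, given one random label for each pair. The law of a label depends on whether the two nodes share a cluster. Binary, weighted and partially observed graphs are special cases.

A semidefinite program solves this problem under an explicit signal-to-noise condition (Lim et al., 2014). Lim and Calvez (2018) replaced its $n\times n$ variable by an $n\times r$ membership matrix. Their main theorem gives linear convergence of projected gradient descent inside a small ball around the truth. Reaching that ball is the bottleneck. For dense graphs with equal clusters, their spectral initializer is guaranteed only for $r\lesssim(n/\log n)^{1/3}$. They left open both this restriction and the dependence of the convergence rate on $r$.

We show that no initializer is needed. Three kinds of wrong configuration have to be excluded, and we make one change to the program for each.

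- A cluster may be split between columns. We subtract a multiple of the identity from the weight matrix.
- Two clusters may share a column. We subtract a constant from every weight.
- A cluster may be spread thinly over columns that belong to other clusters. We let rows sum to less than one, at a linear cost. Alternatively, we keep the original constraint and supply spare columns.

The program remains a quadratic over a product of simplices. Our main contribution is that its local maxima are all exact, and that its other stationary points are strict saddles. No factor of $r$ or $\kappa$ is lost in the signal condition.

Section 1.1 reviews earlier work. Section 2 gives the model and the algorithm. Section 3 states and proves the results, Section 4 gives examples, and Section 5 lists open questions.

### 1.1 Related Works

The closest global results concern two clusters. There, a factorization over a product of spheres has no spurious second-order stationary points (Bandeira et al., 2016), down to the exact recovery threshold (McRae et al., 2024; McRae, 2025). Like McRae et al. (2024), we reduce the problem to deterministic conditions on the operator norm of the noise and on the stability of single nodes.

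For more clusters, the non-convex guarantees that we know require a good initial point. Examples are the projected power method (Wang et al., 2021) and variational inference (Zhang and Zhou, 2020; Liu et al., 2026). Xu et al. (2025) observe a benign landscape for a nonnegative factorization of $K$-means and adopt it as an assumption. In the negative direction, nonnegative factorizations can have spurious local optima (Zhang, 2025), and modularity has an overlap gap in the block model (Bhamidi et al., 2026). We know of no earlier benign landscape theorem for polynomially many clusters of arbitrary sizes.

We do not claim new statistical thresholds. For binary graphs our general condition matches that of the convex program of Chen and Xu (2016). The sharp constant is attained by semidefinite and multi-stage methods (Yun and Proutiere, 2016; Agarwal et al., 2017; Guo et al., 2026). What is new is a global guarantee for the factorized problem in these regimes.

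Several tools are borrowed. The projected gradient framework is that of Chen and Wainwright (2015). Diagonal regularization was used by Bomze (1997) to remove spurious solutions from a quadratic program for cliques. Projected gradient descent alone can converge to strict saddles (Nouiehed et al., 2018), and alternating it with curvature steps inside a face follows Lu et al. (2019). Lemma 3 is a version of the standard refinement argument (Wang et al., 2021; Gao and Zhang, 2022).

## 2 Problem Setup and Algorithm

The $n\ge2$ nodes form clusters $\mathcal I_1,\dots,\mathcal I_r$ of sizes $K_1\ge\dots\ge K_r\ge K$, where $K\ge1$ is a known lower bound. Put $\kappa=K_1/K_r$, and let $k(i)$ be the cluster of node $i$. The columns of $F^*\in\{0,1\}^{n\times r}$ are the indicators $\mathbf 1_{\mathcal I_k}$, and $Y^*=F^*F^{*\top}$.

The labels $\Omega_{ij}=\Omega_{ji}$, $i<j$, are independent, with law $\mu$ if $k(i)=k(j)$ and law $\nu$ otherwise. Fix a weight function $w$ with $|w|\le b$, and write
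$$E=\tfrac12(\mathbb E_\mu w-\mathbb E_\nu w)>0,\qquad \operatorname{Var}w=\max\{\operatorname{Var}_\mu w,\operatorname{Var}_\nu w\}.$$

We write $X_i$ for row $i$ of a matrix, $\|\cdot\|$ for the Euclidean norm, and $J$ for the $n\times n$ all-ones matrix. We use two simplices,
$$\mathcal P_\le=\Big\{x\in\mathbb R_+^m:\sum_a x_a\le1\Big\},\qquad \mathcal P_==\Big\{x\in\mathbb R_+^m:\sum_a x_a=1\Big\}.$$
For $\mathcal P$ equal to either one, $\mathcal F$ is the set of $n\times m$ matrices with all rows in $\mathcal P$. The Euclidean projections onto $\mathcal P$ and $\mathcal F$ are $\pi$ and $\Pi$.

### 2.1 The Local Guarantee

Lim and Calvez take $W_{ij}=w(\Omega_{ij})$, $\mathcal P=\mathcal P_=$, $m=r$ and $K=K_r$. Let $d(F)$ be the Frobenius distance from $F$ to the column permutations of $F^*$.

**Theorem 1** (Lim and Calvez, 2018, Theorem 2). *Suppose that $\mathbb E_\mu w=-\mathbb E_\nu w$ and, for a large universal constant $c$,*
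$$EK\ge c\Big(b\log n+\sqrt{n(\operatorname{Var}w)\log n}\Big).\tag{1}$$
*If $d(F^0)\le\sqrt K/10$, then with high probability the iteration $F^{t+1}=\Pi(F^t+\eta WF^t)$ with $\eta=K/(35E\sqrt\kappa n^2)$ satisfies*
$$d(F^t)^2\le\Big(1-\frac1{350\kappa^3r^2}\Big)^td(F^0)^2.$$

Their guarantee for finding $F^0$ requires (1) with the right side multiplied by a factor of order $\sqrt{\kappa r}$.

### 2.2 Projected Gradient Descent

Fix $\gamma\in(0,1/40]$ and set
$$\alpha=10\gamma,\qquad\lambda=\gamma K,\qquad\theta=(1-20\gamma)K.$$
The default is $\gamma=1/40$, which gives $\alpha=1/4$, $\lambda=K/40$ and $\theta=K/2$. Implicit constants may depend on $\gamma$. Define
$$A_{ij}=\frac{1+\alpha}{2E}\big(w(\Omega_{ij})-\mathbb E_\nu w\big)-1\quad(i\ne j),\qquad A_{ii}=\alpha,\qquad M=A-\lambda I.$$
The mean of $A$ is $S=(1+\alpha)Y^*-J$. Its entries are $\alpha$ within clusters and $-1$ between clusters. We study
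$$\max_{F\in\mathcal F}\ f(F):=\frac12\langle F,MF\rangle+\theta\sum_{i,a}F_{ia}.\tag{2}$$
We call $\mathcal F$ *admissible* in either of two cases:

- $\mathcal P=\mathcal P_\le$ and $m\ge1$ is arbitrary;
- $\mathcal P=\mathcal P_=$ and $m\ge n/((1-30\gamma)K)$.

A projected gradient step is
$$\Phi_\eta(F)=\Pi\big(F+\eta\nabla f(F)\big),\qquad\nabla f(F)=MF+\theta\mathbf 1\mathbf 1^\top.$$
For $\mathcal P_=$ the linear term has no effect, and this is the Lim–Calvez step with $M$ in place of $W$.

Let $\mathcal E$ be the set of $n\times m$ matrices whose nonzero columns are the indicators of $\min\{m,r\}$ distinct clusters, each appearing once. If $m\ge r$, every $\bar F\in\mathcal E$ satisfies $\bar F\bar F^\top=Y^*$. From now on $d(F)$ is the Frobenius distance to $\mathcal E$.

### 2.3 Escaping Saddle Points

We call $F\in\mathcal F$ *$\delta$-stationary* if there is $R$ with $\|R\|_F\le\delta$ such that
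$$\langle\nabla f(F)+R,\,G-F\rangle\le0\quad\text{for all }G\in\mathcal F.$$
For $\delta=0$ we say *stationary*. For every $\eta>0$, the stationary points are the fixed points of $\Phi_\eta$.

For $\zeta\ge0$, let $T_\zeta(F)$ be the space of $n\times m$ matrices $H$ such that
$$H_{ia}=0\ \text{ if }F_{ia}\le\zeta,\qquad\sum_aH_{ia}=0\ \text{ if }\sum_aF_{ia}\ge1-m\zeta.$$
This space is closed under setting rows to zero. If $H\in T_\zeta(F)$ has all entries at most $\zeta$ in absolute value, then $F\pm H\in\mathcal F$. Put
$$\Lambda_\zeta(F)=\max\{\langle H,MH\rangle:H\in T_\zeta(F),\ \|H\|_F=1\},$$
with value $-\infty$ if the space is trivial. The space $T_0(F)$ consists of the directions within the smallest face containing $F$. Hence every local maximum is *second-order stationary*, meaning stationary with $\Lambda_0(F)\le0$.

The algorithm uses
$$\rho=\max\Big\{m,\frac nK\Big\},\quad\zeta_0=\frac\gamma{8\rho},\quad\delta_0=\frac{\gamma\lambda}{100}\sqrt{\frac K\rho},\quad\beta=\frac{100}{\sqrt{\alpha\lambda}},\quad L=\lceil C\sqrt\rho\log(nm)\rceil,$$
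where $C$ is a large constant depending on $\gamma$.

**Algorithm 1** (Projected gradient descent with curvature steps)

*Input:* $M$ and an arbitrary $F\in\mathcal F$.

1. Repeat $F\leftarrow\Phi_{1/(2n)}(F)$ until a step has Frobenius length at most $\delta_0/(4n)$.
2. If $T_{\zeta_0}(F)$ is trivial, go to step 3. Otherwise run $L$ Lanczos iterations, from a uniformly random unit vector, to maximize $\langle H,MH\rangle$ over unit $H\in T_{\zeta_0}(F)$. Form $\tilde H$ from the result by zeroing the rows of norm greater than $\beta$. If $\langle\tilde H,M\tilde H\rangle\ge\lambda/4$, replace $F$ by the better of $F\pm(\zeta_0/\beta)\tilde H$ and return to step 1.
3. Apply $\Phi_{1/\lambda}$ a total of $\lceil\log_2n\rceil$ times and output the result.

## 3 Main Results

Our signal condition is
$$EK\ge c\Big(b\log n+\sqrt{K(\operatorname{Var}w)\log n}+\sqrt{K_1\operatorname{Var}_\mu w+n\operatorname{Var}_\nu w}\Big).\tag{3}$$
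Up to the constant it follows from (1), and its last term carries no logarithm.

**Theorem 2.** *There is a constant $c$, depending only on $\gamma$, such that under (3) the following hold with probability at least $1-n^{-3}$, simultaneously for all admissible $\mathcal F$.*

*(a) Every element of $\mathcal E$ is a strict local maximum of (2). Every other stationary point $F$ has $\Lambda_0(F)>\lambda$. Thus the set of second-order stationary points is exactly $\mathcal E$.*

*(b) From every starting point, Algorithm 1 stops after $O(\rho^{9/2}\log(nm))$ multiplications of $M$ by an $n\times m$ matrix. With probability at least $1-n^{-3}$ over its own randomness, its output lies in $\mathcal E$.*

*(c) Let $\eta=1/(2n)$, and let $\Xi^t$ be independent and uniform in the Frobenius ball of any fixed radius in $(0,\eta\lambda]$. From every starting point, the iteration $F^{t+1}=\Pi(F^t+\eta\nabla f(F^t)+\Xi^t)$ almost surely reaches an element of $\mathcal E$ and stays there.*

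The starting point may depend on the data in any way. With $\mathcal P_\le$ and $m=\lfloor n/K\rfloor$, the whole clustering is recovered without knowing $r$. With $m<r$, one still obtains $m$ exact clusters.

From the initial points of Theorem 1, plain gradient steps suffice, and they converge faster.

**Theorem 3.** *Let $\gamma=1/40$. On the event of Theorem 2, the following hold for either simplex and every $m\ge r$.*

*(a) If $d(F^0)\le\sqrt K/10$ and $F^{t+1}=\Phi_{1/(2n)}(F^t)$, then*
$$d(F^t)\le\Big[\Big(1-\frac K{160n}\Big)^t\big(d(F^0)+1\big)-1\Big]_+.$$

*(b) If $F^0$ differs from some $\bar F\in\mathcal E$ in at most $K/80$ rows, then $\lceil\log_2n\rceil$ applications of $\Phi_{1/\lambda}$ give $\bar F$.*

For $K=K_r$ we have $n/K\le\kappa r$. Part (a) therefore replaces the factor $\kappa^3r^2$ of Theorem 1 by $\kappa r$, and it gives finite termination. The spectral initial point of Lim and Calvez has at most $K/200$ wrong rows. From there, part (b) finishes in time $O(rn^2\log n)$, which has the linear dependence on $r$ that they asked for.

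For equal clusters the conclusions extend to the sharp threshold. Let $D=-2\log\int\sqrt{d\mu\,d\nu}$.

**Theorem 4.** *For all $\varepsilon,b>0$ there are $\gamma$ and $C$ with the following property. Let all clusters have size $K=n/r$, let $w=\log(d\mu/d\nu)$ satisfy $|w|\le b$, and take $\mathcal P_\le$ with $m=r$. If*
$$KD\ge\max\{(1+\varepsilon)\log n,\ Cr\},$$
*then conclusions (a)–(c) of Theorem 2 hold with probability tending to one as $n\to\infty$.*

The boundary $KD=\log n$ is the known information-theoretic threshold in the usual logarithmic-degree models (Yun and Proutiere, 2016; Agarwal et al., 2017).

### 3.1 Preliminary Lemmas

Let $N=A-S$ and $\sigma=\|N\|_{\rm op}$. Define the set of atypical nodes
$$\mathcal X=\{i:|(NF^*)_{il}|>\gamma K_l\text{ for some }l\}.$$

**Lemma 1.** *Under (3), with probability at least $1-n^{-3}$, we have $\mathcal X=\emptyset$ and*
$$\sigma\le\gamma\lambda/25.\tag{4}$$

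*Proof.* Consider a symmetric $n\times n$ matrix with independent centered entries bounded by $B$, whose variances sum to at most $v$ in each row. Its norm exceeds $C\sqrt v+t$ with probability at most $ne^{-t^2/(CB^2)}$, for a universal $C$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Since $(1+\alpha)/(2E)\le1/E$, this gives
$$\sigma\le\frac{C'}E\Big(\sqrt{K_1\operatorname{Var}_\mu w+n\operatorname{Var}_\nu w}+b\sqrt{\log n}\Big)\tag{5}$$
with probability at least $1-n^{-4}$. With the same probability, Bernstein's inequality and a union bound give
$$|(NF^*)_{il}|\le\frac{C'}E\Big(\sqrt{K_l(\operatorname{Var}w)\log n}+b\log n\Big)\quad\text{for all }i,l.$$
Both claims follow from (3) and $K_l\ge K$. ∎

The remaining lemmas are deterministic and assume (4). In particular $\sigma\le\lambda/1000$. Since $|S_{ij}|\le1$, we also have $\|M\|_{\rm op}<2n$.

The *margin* of $g\in\mathbb R^m$ at a vertex $v$ of $\mathcal P$ is the minimum of $\langle g,v-v'\rangle$ over the other vertices $v'$. It is nonnegative exactly when $\pi(v+g)=v$. Adding $x$ to $g$ changes it by at most $\sqrt2\|x\|$. Consequently, for $u\ge0$,
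$$g\text{ has margin at least }\sqrt2u\text{ at }v\quad\Longrightarrow\quad\|\pi(v+g+x)-v\|\le(\|x\|-u)_+.\tag{6}$$
To see this, absorb a portion of $x$ of length $\min\{u,\|x\|\}$ into $g$, and use that $\pi$ is nonexpansive.

For $\bar F\in\mathcal E$, the *margin of row $i$* is the margin of $\nabla f(\bar F)_i$ at $\bar F_i$.

**Lemma 2.** *Let $\mathcal X=\emptyset$ and $\bar F\in\mathcal E$. Every row has margin at least $8\lambda$. A nonzero row $i$ has margin at least $8\gamma K_{k(i)}$.*

*Proof.* If column $a$ is the indicator of $\mathcal I_{k(i)}$, then
$$\nabla f(\bar F)_{ia}\ge\theta+(\alpha-\gamma)K_{k(i)}-\lambda\ge\theta+8\gamma K_{k(i)}.$$
If it is the indicator of another cluster $l$, this entry is at most $\theta-(1-\gamma)K_l\le-19\lambda$. If the column is zero, the entry equals $\theta$. This proves the claim for nonzero rows. A zero row occurs only when there is no zero column, so its margin is at least $19\lambda$. ∎

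**Lemma 3.** *Suppose that all rows of $\bar F\in\mathcal E$ have margin at least $3\lambda$, and that $F\in\mathcal F$ differs from $\bar F$ in $q\le\lambda/2$ rows. Then $\Phi_{1/\lambda}(F)$ differs from $\bar F$ in at most $q/2$ rows.*

*Proof.* With $\Delta=F-\bar F$,
$$F+\nabla f(F)/\lambda=\bar F+\big(\nabla f(\bar F)+S\Delta+N\Delta\big)/\lambda.$$
Each row of $S\Delta$ has norm at most $\sqrt2q$, so it lowers the margin by at most $\lambda$. By (6), row $i$ can be wrong after the step only if $\|(N\Delta)_i\|>\lambda$. There are at most $\sigma^2\|\Delta\|_F^2/\lambda^2\le2\sigma^2q/\lambda^2\le q/2$ such rows. ∎

The next lemma is the only consequence of small curvature that we need.

**Lemma 4.** *If $\Lambda_\zeta(F)\le\lambda$, then for every cluster $k$ and column $a$, the set*
$$U=\{i\in\mathcal I_k:\zeta<F_{ia}<1-2m\zeta\}$$
*has at most $K/2$ elements.*

*Proof.* Let $i\in U$. If $F_{ia'}>\zeta$ for some $a'\ne a$, put $H_i=e_a-e_{a'}$. Otherwise the row sum is less than $1-m\zeta$, and we put $H_i=e_a$. Let the other rows of $H$ be zero.

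Then $H\in T_\zeta(F)$ and $\|H\|_F^2\le2|U|$. As $H$ is supported on one cluster, $\langle H,SH\rangle=\alpha\|\sum_iH_i\|^2\ge\alpha|U|^2$. The inequality $\langle H,MH\rangle\le\lambda\|H\|_F^2$ now gives $\alpha|U|^2\le2(2\lambda+\sigma)|U|$. Hence $|U|\le5\lambda/\alpha=K/2$. ∎

Positive curvature survives the truncation in step 2. This is what permits a long feasible step.

**Lemma 5.** *Suppose that $\Lambda:=\Lambda_\zeta(F)>\lambda$, and that a unit $H\in T_\zeta(F)$ has $\langle H,MH\rangle\ge\Lambda/2$. Let $\tilde H$ be $H$ with the rows of norm greater than $\beta$ set to zero. Then $\langle\tilde H,M\tilde H\rangle\ge\lambda/4$.*

*Proof.* Write $\langle H,SH\rangle=p^2-s^2$, where $p=\sqrt{1+\alpha}\,\|F^{*\top}H\|_F$ and $s=\|\mathbf 1^\top H\|$. This quantity is at least $\Lambda/2+\lambda-\sigma>0$, so $s\le p$.

The restriction $H^{(k)}$ of $H$ to the rows of cluster $k$ lies in $T_\zeta(F)$. Hence
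$$\alpha\Big\|\sum_{i\in\mathcal I_k}H_i\Big\|^2=\langle H^{(k)},SH^{(k)}\rangle\le(\Lambda+\lambda+\sigma)\|H^{(k)}\|_F^2.$$
Summing over $k$ gives $p^2\le4\Lambda/\alpha$.

At most $\beta^{-2}$ rows are removed. By Cauchy–Schwarz, each of $p$ and $s$ changes by at most $u=2/\beta=\sqrt{\alpha\lambda}/50$. Thus $p^2-s^2$ falls by at most $4pu+u^2\le0.17\Lambda$. The term $-\lambda\|H\|_F^2$ does not decrease, and the noise term changes by at most $2\sigma$. Therefore $\langle\tilde H,M\tilde H\rangle\ge0.33\Lambda-2\sigma\ge\lambda/4$. ∎

### 3.2 Approximate Stationary Points

The direct bound $\|NF\|_F^2\le\sigma^2n$ is too weak for our purpose, because all of this noise could fall on one small cluster. We instead subtract from $F$ the clusters that it has approximately found. We then bound the remainder by the noise that the remainder itself generates.

**Lemma 6.** *Let $\mathcal F$ be admissible and $0\le\zeta\le\zeta_0$. Suppose that $F$ is $\delta$-stationary, that $\Lambda_\zeta(F)\le\lambda$, and that*
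$$\omega:=|\mathcal X|+\frac{\delta^2}{\lambda^2}\le\frac{\gamma^2K}{3600\rho}.$$
*Then $F$ differs from some element of $\mathcal E$ in at most $4\omega\le\lambda/2$ rows.*

*Proof.* Put $y_{ka}=\sum_{i\in\mathcal I_k}F_{ia}$ and $s_a=\sum_ky_{ka}$. Say that cluster $k$ *owns* column $a$ if
$$\|F_{\cdot a}-\mathbf 1_{\mathcal I_k}\|_1=(K_k-y_{ka})+(s_a-y_{ka})\le\gamma K_k.$$
A cluster owns at most one column, because $\sum_ay_{ka}\le K_k$. A column has at most one owner, by the triangle inequality. Call a cluster *unsettled* if it owns no column, and a column *free* if it has no owner. Let $n_u$ be the total size of the unsettled clusters, and $\mathcal B$ the set of free columns.

Let $\bar F$ have the indicator of the owner in each owned column, and zero in each free column. With $R$ as in the definition of $\delta$-stationarity, set
$$\Delta=F-\bar F,\qquad\xi=N\Delta+R,\qquad Q=|\mathcal X|+\|\xi\|_F^2/\lambda^2.$$
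Call row $i$ *quiet* if $i\notin\mathcal X$ and $\|\xi_i\|\le\lambda$, and *noisy* otherwise. At most $Q$ rows are noisy.

Stationarity gives $F=\Pi(F+(\nabla f(F)+R)/\lambda)$. For $i\in\mathcal I_k$ this reads
$$F_i=\pi(z_i/\lambda),\qquad z_i=h_k+(N\bar F)_i+\xi_i,\qquad h_{ka}=\theta+\alpha y_{ka}-\sum_{l\ne k}y_{la}.\tag{7}$$
Note that $N\bar F$ vanishes on free columns. The projection has the form $F_{ia}=(z_{ia}-\tau_i)_+/\lambda$ for some scalar $\tau_i$. For $\mathcal P_\le$ we have $\tau_i\ge0$, with $\tau_i=0$ whenever the row sum is less than one.

**Step 1: light columns.** Call a free column $a$ *light* if $s_a\le\theta-2\lambda$. In a light column, a quiet row has $z_{ia}\ge\theta-s_a-\lambda\ge\lambda$. Since $F_{ia}\le1$, this forces $\tau_i\ge0$. It also forces the row sum to be one, since otherwise $\tau_i=0$ and $F_{ia}\ge1$.

For $\mathcal P_=$, some column has $s_a\le n/m\le(1-30\gamma)K\le\theta-2\lambda$. Owned columns have mass at least $(1-\gamma)K$, so this column is light. For both simplices we conclude that
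$$i\text{ quiet and }z_{ia}\le0\quad\Longrightarrow\quad F_{ia}=0.\tag{8}$$

**Step 2: owned columns.** Let $i\in\mathcal I_k$ be quiet, and let cluster $l$ own column $a$. Since $|S_{ij}|\le1$ and $i\notin\mathcal X$, equation (7) gives
$$|z_{ia}-\theta-(SF^*)_{il}|\le3\gamma K_l.$$
If $l\ne k$, then $z_{ia}\le\theta-(1-3\gamma)K_l<0$, so $F_{ia}=0$.

If $l=k$, then $z_{ia}\ge\theta+7\gamma K_k$. In this case every free column $a'$ has $y_{ka'}\le\gamma K_k$, so $z_{ia'}\le\theta+2\gamma K_k$. Thus $z_{ia}$ exceeds zero and every other coordinate of $z_i$ by more than $\lambda$, and $F_i=e_a$.

In summary, quiet rows of unsettled clusters are supported on $\mathcal B$, and all other quiet rows agree with $\bar F$.

**Step 3: an upper bound on $\Delta$.** In this step, a *pair* $(k,a)$ consists of an unsettled cluster and a free column. Put
$$\bar x_{ka}=y_{ka}/K_k,\qquad V_{ka}=\sum_{i\in\mathcal I_k}(F_{ia}-\bar x_{ka})^2.$$
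Let $\pi_{\mathcal B}$ be the projection onto the face of $\mathcal P$ supported on $\mathcal B$. It depends only on the coordinates in $\mathcal B$. By Step 2, a quiet row of an unsettled cluster $k$ equals $\pi_{\mathcal B}((h_k+\xi_i)/\lambda)$. It therefore lies within $\|\xi_i\|/\lambda$ of the common point $\pi_{\mathcal B}(h_k/\lambda)$. A noisy row lies within $\sqrt2$ of that point, and it has $i\in\mathcal X$ or $\|\xi_i\|>\lambda$. Since the mean minimizes squared deviation,
$$\sum_{(k,a)}V_{ka}\le2Q.\tag{9}$$

Call a pair *crowded* if $\bar x_{ka}>1-\gamma/2$. Consider first a pair that is not crowded. We have $2m\zeta\le\gamma/4$. By Lemma 4, at least half of the nodes of $\mathcal I_k$ have $F_{ia}\le\zeta$ or $F_{ia}\ge1-\gamma/4$. Each of them satisfies $|F_{ia}-\bar x_{ka}|\ge(\gamma/4)(\bar x_{ka}-\zeta)_+$. Hence $V_{ka}\ge\gamma^2K_k(\bar x_{ka}-\zeta)_+^2/32$, and
$$\sum_{i\in\mathcal I_k}F_{ia}^2=V_{ka}+K_k\bar x_{ka}^2\le\frac{65}{\gamma^2}V_{ka}+2K_k\zeta^2.\tag{10}$$

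Next, let $a$ be a column that occurs in a crowded pair. Choose $l$ to maximize $y_{la}$ over all clusters, so that $y_{la}\ge(1-\gamma)K$. A quiet row $i\notin\mathcal I_l$ has
$$z_{ia}\le\theta-(1-\alpha)y_{la}+\lambda\le\theta-(1-12\gamma)K<0.$$
By (8), the mass of column $a$ outside $\mathcal I_l$ is at most $q_a:=\sum_{i\text{ noisy}}F_{ia}$.

It follows that the crowded pairs $(k,a)$ with $k\ne l$ satisfy $\sum_kK_k\le2q_a$. If $(l,a)$ is itself crowded, then $K_l-y_{la}<\gamma K_l/2$. As $l$ does not own $a$, we get $q_a\ge s_a-y_{la}>\gamma K_l/2$. Since $\sum_aq_a\le Q$,
$$\sum_{(k,a)\text{ crowded}}\ \sum_{i\in\mathcal I_k}F_{ia}^2\le\sum_{(k,a)\text{ crowded}}K_k\le(2+2/\gamma)Q.\tag{11}$$

Noisy rows contribute at most $2Q$ to $\|\Delta\|_F^2$. By Step 2, all other contributions come from pairs. Combining (9)–(11),
$$\|\Delta\|_F^2\le\frac{131}{\gamma^2}Q+2n_u|\mathcal B|\zeta^2.\tag{12}$$

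**Step 4: a lower bound.** Put $Z=\|\Delta\|_F^2+Q$. We claim that
$$n_u|\mathcal B|>0\quad\Longrightarrow\quad Z\ge\max\Big\{\frac{n_u|\mathcal B|}{5\rho^2},\ \frac K{5\rho}\Big\}.\tag{13}$$
If there is a light column, every quiet row sums to one by Step 1. Each quiet row of an unsettled cluster then has $\|\Delta_i\|^2\ge1/m$, so $Z\ge n_u/m$.

If there is no light column, every free column has $s_a>\theta-2\lambda\ge0.45K$. Cauchy–Schwarz gives $Z\ge|\mathcal B|K^2/(5n)$.

Each of these bounds implies (13), because $K\le n_u\le n\le\rho K$ and $1\le|\mathcal B|\le m\le\rho$.

**Step 5: conclusion.** By (13) and $\zeta\le\gamma/(8\rho)$, the last term of (12) is at most $10^{-4}Z$. Hence $Z\le132Q/\gamma^2$. On the other hand, (4) gives
$$Q\le|\mathcal X|+\frac{2\delta^2}{\lambda^2}+\frac{2\gamma^2}{625}\|\Delta\|_F^2\le2\omega+\frac Q2.$$
So $Q\le4\omega$, and $Z\le528\omega/\gamma^2<K/(5\rho)$.

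By (13), either no cluster is unsettled or no column is free. In both cases $\bar F\in\mathcal E$, and Step 2 shows that every quiet row agrees with $\bar F$. At most $Q\le4\omega$ rows remain. ∎

### 3.3 Proof of Theorem 2

We use only (4) and the two conditions
$$|\mathcal X|\le\frac{\gamma^2K}{10^4\rho},\qquad\text{all rows of all }\bar F\in\mathcal E\text{ have margin at least }3\lambda.\tag{14}$$
By Lemmas 1 and 2, they hold for every admissible $\mathcal F$ on one event of probability at least $1-n^{-3}$.

**Part (a).** Let $\bar F\in\mathcal E$ and $G\in\mathcal F$. Writing each $G_i$ as a convex combination of vertices gives
$$\langle\nabla f(\bar F),G-\bar F\rangle\le-\frac{3\lambda}{\sqrt2}\sum_i\|G_i-\bar F_i\|.$$
So $\bar F$ is a strict local maximum.

Now let $F$ be stationary with $\Lambda_0(F)\le\lambda$. Lemma 6 with $\delta=\zeta=0$ shows that $F$ differs from some $\bar F\in\mathcal E$ in $q\le\lambda/2$ rows. Since $\Phi_{1/\lambda}(F)=F$, Lemma 3 gives $q\le q/2$. Hence $F=\bar F$.

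**Part (b).** Let $F^+=\Phi_{1/(2n)}(F)$. The optimality condition for the projection is
$$\langle\nabla f(F)+2n(F-F^+),\,G-F^+\rangle\le0\quad\text{for all }G\in\mathcal F.$$
Taking $G=F$ and using $\|M\|_{\rm op}<2n$ gives
$$f(F^+)\ge f(F)+n\|F^+-F\|_F^2.\tag{15}$$
Taking $R=(2nI+M)(F-F^+)$ shows that $F^+$ is $4n\|F^+-F\|_F$-stationary. Thus step 1 ends at a $\delta_0$-stationary point.

By (15), each gradient step that does not end step 1 gains at least $\delta_0^2/(16n)$. An accepted move in step 2 is feasible, and averaging over the two signs shows that it gains at least $(\zeta_0/\beta)^2\lambda/8$. Both gains are at least a constant times $K^2/\rho^2$. On $\mathcal F$ we have $|f|\le2n^2\le2\rho^2K^2$. So there are $O(\rho^4)$ gradient steps and Lanczos calls before step 3. This proves the bound on the number of multiplications.

For correctness we use Theorem 4.2 of Kuczyński and Woźniakowski (1992). For a positive definite matrix of dimension $d$, run $L$ Lanczos iterations from a uniformly random unit vector. The resulting Rayleigh quotient is at least $1-\epsilon$ times the top eigenvalue, except with probability at most $1.648\sqrt d\,e^{-\sqrt\epsilon(2L-1)}$.

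Apply this to the compression of $M+2nI$ to $T_{\zeta_0}(F)$, with $\epsilon=\lambda/(8n)\ge\gamma/(8\rho)$. By the choice of $L$ and a union bound, with probability at least $1-n^{-3}$ every call returns $H$ with
$$\langle H,MH\rangle\ge\Lambda_{\zeta_0}(F)-\lambda/2.$$
By Lemma 5, the move is then accepted whenever $\Lambda_{\zeta_0}(F)>\lambda$.

Step 3 therefore begins at a $\delta_0$-stationary point with $\Lambda_{\zeta_0}(F)\le\lambda$. By (14) and the definition of $\delta_0$, we have $\omega\le2\gamma^2K/(10^4\rho)$. Lemma 6 shows that at most $\lambda/2$ rows are wrong, and Lemma 3 shows that step 3 corrects them all.

**Part (c).** Let $\mathcal O=\{F\in\mathcal F:d(F)<\eta\lambda/2\}$. For $F\in\mathcal O$ with nearest point $\bar F\in\mathcal E$,
$$F+\eta\nabla f(F)+\Xi=\bar F+\eta\nabla f(\bar F)+\big[(I+\eta M)(F-\bar F)+\Xi\big].$$
The bracket has norm at most $2\eta\lambda$. By (6) and (14), the next iterate and all later ones equal $\bar F$.

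Let $F\notin\mathcal O$. We claim that some $\Xi$ in the interior of the noise ball makes $f$ increase strictly. If $F$ is not stationary, take $\Xi=0$ and use (15). If $F$ is stationary, part (a) gives $H\in T_0(F)$ with $\langle H,MH\rangle>0$. For small $t>0$ both $F\pm tH$ are feasible, so $\langle\nabla f(F),H\rangle=0$. It follows that $\Pi(F+\eta\nabla f(F)+tH)=F+tH$, and $\Xi=tH$ works.

By continuity and compactness of $\mathcal F\setminus\mathcal O$, there are $p_0,g_0>0$ such that, from every point of this set, one step gains at least $g_0$ with probability at least $p_0$. As $f$ is bounded, the chain enters $\mathcal O$ within a fixed number of steps with probability bounded below, whatever its state. Hence it enters $\mathcal O$ almost surely. ∎

### 3.4 Proof of Theorem 3

Lemmas 2 and 3 do not use admissibility, and they give part (b) directly.

For part (a), let $\eta=1/(2n)$ and $u=\eta\lambda/2=K/(160n)$. Suppose that $\Delta=F-\bar F$ satisfies $\|\Delta\|_F\le\sqrt K/10=4\gamma\sqrt K$. Write
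$$F+\eta\nabla f(F)=\bar F+\eta\big[\nabla f(\bar F)+(1+\alpha)Y^*\Delta\big]+B\Delta,\qquad B=(1-\eta\lambda)I-\eta J+\eta N.$$
The eigenvalues of $(1-\eta\lambda)I-\eta J$ lie in $[0,1-\eta\lambda]$, so $\|B\|_{\rm op}\le1-u$.

For $i\in\mathcal I_k$ we have $\|(Y^*\Delta)_i\|\le\sqrt{K_k}\|\Delta\|_F\le4\gamma K_k$. By Lemma 2, row $i$ of the bracket has margin at least $(8-5\sqrt2)\gamma K_k\ge\lambda/\sqrt2$. Then (6) gives
$$\|\Phi_\eta(F)_i-\bar F_i\|\le\big(\|(B\Delta)_i\|-u\big)_+.$$
For any nonzero matrix $X$ we have $(\|X_i\|-u)_+\le\|X_i\|(1-u/\|X\|_F)_+$. Therefore
$$\|\Phi_\eta(F)-\bar F\|_F\le\big[(1-u)\|\Delta\|_F-u\big]_+.$$
The iterates stay in the ball, and the stated bound follows by induction. ∎

### 3.5 Proof of Theorem 4

It suffices to verify (4) and (14), where now $\rho=r$. We have
$$\mathbb E_\mu e^{-w/2}=\mathbb E_\nu e^{w/2}=e^{-D/2}.$$
By Jensen's inequality, $D\le\mathbb E_\mu w$ and $D\le-\mathbb E_\nu w$. Hence $D\le E\le b$.

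Also $\mathbb E_\nu(e^{w/2}-1)^2=2-2e^{-D/2}\le D$. On $[-b,b]$, the functions $x(e^x-1)$, $x^2$ and $x^2e^x$ are bounded by a constant times $(e^{x/2}-1)^2$. Thus $E\le C_bD$ and $\operatorname{Var}w\le C_bD$, with $C_b$ depending only on $b$.

Put $\varepsilon'=\varepsilon/(1+\varepsilon)$. Fix $\gamma\le1/40$ with $24C_b\gamma\le\varepsilon'/3$, and require $C\ge3/\varepsilon'$.

*Operator norm.* By (5), with probability tending to one,
$$\frac\sigma K\le C_b'\Big(\sqrt{\frac r{KD}}+\frac{\sqrt{\log n}}{KD}\Big).$$
This gives (4) when $C$ and $n$ are large.

*Atypical nodes.* Bernstein's inequality gives $\mathbb E|\mathcal X|\le2nr\,e^{-c_b\gamma^2KD}$ for some $c_b>0$. By Markov's inequality, the first condition in (14) fails with probability $O(r^3e^{-c_b\gamma^2KD})$. This tends to zero, because $r\le KD$ and $KD\to\infty$.

*Margins.* By symmetry it is enough to consider $F^*$. Fix $i\in\mathcal I_k$, and put
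$$X=\sum_{j\in\mathcal I_k\setminus\{i\}}w(\Omega_{ij}),\qquad X_l=\sum_{j\in\mathcal I_l}w(\Omega_{ij})\quad(l\ne k),\qquad X_0=K\,\mathbb E_\nu w.$$
Since $\mathbb E_\mu w\ge0$ and $K-\theta=20\lambda$, the row $g=\nabla f(F^*)_i$ satisfies
$$g_k-g_l\ge\frac{1+\alpha}{2E}(X-X_l)-\lambda,\qquad g_k\ge\frac{1+\alpha}{2E}(X-X_0)-21\lambda.$$
So its margin is at least $3\lambda$ if $X-X_l\ge48E\lambda$ for all $l\in\{0,\dots,r\}\setminus\{k\}$.

For each such $l$, the variables $X$ and $X_l$ are independent, $\mathbb Ee^{-X/2}=e^{-(K-1)D/2}$, and $\mathbb Ee^{X_l/2}\le e^{-KD/2}$. By a Chernoff bound and a union bound, the second condition in (14) fails with probability at most
$$nr\exp\big(24E\lambda-KD+b/2\big)\le\exp\big(-\varepsilon'KD/3+b/2\big)\longrightarrow0.$$
Here we used $\log n\le(1-\varepsilon')KD$ and $\log r\le\varepsilon'KD/3$. ∎

## 4 Examples

**Binary graphs.** Let the edge probabilities be $p$ within clusters and $q<p$ between clusters, and let $w$ be the edge indicator. Condition (3) follows from
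$$(p-q)^2K^2\ge C\big[p(1-q)K\log n+q(1-q)n\big].$$
This is the condition of Chen and Xu (2016) for their convex program, and here the cluster sizes are arbitrary. For fixed $0<q<p<1$ and equal clusters it allows $r$ of order $\sqrt n$. The end-to-end guarantee of Lim and Calvez allows order $(n/\log n)^{1/3}$.

**General labels.** For the linear weights $w=(\mu-\nu)/(\mu+\nu)$ we have $b=1$ and $\operatorname{Var}w\le2E=\int(\mu-\nu)^2/(\mu+\nu)$. Condition (3) follows from
$$\int\frac{(\mu-\nu)^2}{\mu+\nu}\ge C\Big(\frac{\log n}K+\frac n{K^2}\Big).$$
The corresponding consequence of (1) has $n\log n/K^2$ on the right.

**The unmodified objective.** The noise bounds behind Theorem 1 cannot give a global theorem for the original program. Take three clusters of even size $K$, and split $\mathcal I_3$ into halves $P$ and $P'$. Let $W$ equal $2Y^*-J$, except that the entries of one perfect matching between $P$ and $P'$ are zero. The perturbation has operator norm $1$ and at most one nonzero entry per row.

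Let $F$ have columns $\mathbf 1_{\mathcal I_1\cup\mathcal I_2}$, $\mathbf 1_P$ and $\mathbf 1_{P'}$. On these three sets of nodes, the rows of $WF$ are respectively
$$(0,\,-K/2,\,-K/2),\qquad(-2K,\,K/2,\,K/2-1),\qquad(-2K,\,K/2-1,\,K/2).$$
Each has positive margin in $\mathcal P_=$. So this wrong clustering is a strict local maximum of $\langle W,FF^\top\rangle$. For the same data and large $K$, the matrix $A=(1+\alpha)(W+J)/2-J$ satisfies (4) and has $\mathcal X=\emptyset$. Program (2) therefore has no spurious local maximum.

## 5 Discussion and Future Work

We have shown that a shifted membership factorization is globally tractable whenever the condition of the local theorem of Lim and Calvez holds, up to its constant. Several questions remain.

The global count in Theorem 2(b) is logarithmic in $n$ when $m$ and $n/K$ are bounded. For many clusters it is much larger than the local count of Theorem 3, and we do not claim a speed advantage over spectral methods. We have not optimized the exponent $9/2$ or the numerical constants. Theorem 2(c) needs no curvature steps but gives no useful time bound. A polynomial bound for that iteration would be of interest.

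Our global result for the equality constraint needs more than $n/K$ columns. We do not know whether $r$ columns suffice under (3) without relaxing the row sums. Finally, Lemma 6 uses that every node belongs to a cluster of size at least $K$. Extending it to outliers or overlapping clusters would require a further argument.
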